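\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,lmodern,microtype}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\arabic*),ref=\arabic*}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{motivation}[theorem]{Motivation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{definitionthm}[theorem]{Definition/Theorem}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ac}{\mathcal{A}}\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Mc}{\mathcal{M}}\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}\newcommand{\Tc}{\mathcal{T}}
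\newcommand{\Vc}{\mathcal{V}}\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kr}{\mathrm{K}}\newcommand{\Qr}{\mathrm{Q}}
\newcommand{\Prb}{\mathrm{P}}\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Nb}{\mathbb{N}}\newcommand{\NN}{\Nb^{\Nb}}
\newcommand{\dr}{\mathrm{d}}\newcommand{\one}{\mathbf{1}}
\newcommand{\miid}{\,\|\,}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\indF}{\overset{\mathsf{F}}{\ind}}
\newcommand{\Do}{\mathsf{do}}\newcommand{\pa}{\mathsf{Pa}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Sig}{\boldsymbol{\Sigma}^1_2}

\title{Transitional Conditional Independence as Irrelevance:\\ Test Sufficiency without Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forr\'e (arXiv:2104.11547) defined \emph{transitional conditional independence} by the existence of one Markov kernel that serves every value of a non-stochastic input, and Chen (arXiv:2603.24333) recently explained its role in causal calculus and in the theory of sufficiency. We prove that this relation has an exact decision-theoretic meaning. For standard Borel variables and an arbitrary input space, $X$ is independent of $Y$ given $Z$ if and only if observing $X$ in addition to $Z$ never lowers the minimax risk of a two-action problem about $Y$ and the input. Neither domination nor continuity is assumed. In particular, a standard Borel statistic that retains all power functions is sufficient in every statistical model, which was known for dominated and for discrete models. Finitely additive priors give a second exact criterion. No Borel condition imposed on all countably additive priors can do so, because the relation is $\Sig$-complete.
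\end{abstract}

\tableofcontents

\section{Preliminaries}

We fix notation for kernels and tests and collect three standard tools. The notation for Markov kernels is that of \cite{chen,forre}. Throughout, the input space $(\Tc,\Sigma_\Tc)$ is an arbitrary non-empty measurable space.

\begin{notation}[Tests and power functions]\label{not:test}
Let $\Kr(W\miid T)$ be a Markov kernel from $\Tc$ to a measurable space $(\Wc,\Ac)$. Write $\Kr_t$ for the law at input $t$ and $\Eb_t$ for its expectation. Let $\mathsf B(\Tc)$ be the Banach space of bounded measurable real functions on $\Tc$ with the supremum norm. For bounded measurable $f:\Wc\to\mathbb R$, define $\beta_f\in\mathsf B(\Tc)$ by $\beta_f(t)\coloneqq\Eb_t[f]$.

For a $\sigma$-algebra $\Bc\subseteq\Ac$, let $\Test(\Bc)$ be the set of $\Bc$-measurable maps $\Wc\to[0,1]$. Its elements are \textbf{tests}, and $\beta_\varphi$ is the \textbf{power function} of the test $\varphi$.
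\end{notation}

Any family of probability measures is such a kernel once its index set carries the power set.

\begin{definition}[Sufficiency and test sufficiency]
A $\sigma$-algebra $\Bc\subseteq\Ac$ is
\begin{enumerate}
\item \textbf{sufficient} if for every $\varphi\in\Test(\Ac)$ some $\psi\in\Test(\Bc)$ is a version of $\Eb_t[\varphi\mid\Bc]$ for all $t$;
\item \textbf{test sufficient} if for every $\varphi\in\Test(\Ac)$ some $\psi\in\Test(\Bc)$ satisfies $\beta_\psi=\beta_\varphi$.
\end{enumerate}
A statistic has either property if the $\sigma$-algebra it generates does.
\end{definition}

\begin{definition}[Transitional conditional independence {\cite{forre}}]\label{def:tci}
Let $X,Y,Z$ be measurable maps from $\Wc\times\Tc$ to standard Borel spaces $\Xc,\Yc,\Zc$, with joint kernel $\Kr(X,Y,Z\miid T)$. We write $X\indF Y\mid Z$ if
\[
\Kr(X,Y,Z\miid T)=\Qr(X\miid Z)\otimes\Kr(Y,Z\miid T)
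\]
for some Markov kernel $\Qr(X\miid Z)$. When $Y$ is constant we write $X\indF T\mid Z$.
\end{definition}

\begin{definitionthm}[Finitely additive priors and minimax]\label{dt:minimax}
A \textbf{finitely additive prior} is a positive linear functional $\pi$ on $\mathsf B(\Tc)$ with $\pi(1)=1$. For every non-empty bounded convex set $C\subseteq\mathsf B(\Tc)$,
\[
\inf_{c\in C}\sup_{t\in\Tc}c(t)=\max_\pi\inf_{c\in C}\pi(c),
\]
where the maximum runs over all finitely additive priors.
\end{definitionthm}

\begin{proof}
Call the left side $v$. The inequality $\ge$ is clear. The set $C$ misses the open convex set $U=\{h:\sup h<v\}$, so some nonzero continuous linear $\pi$ satisfies $\pi(h)\le\pi(c)$ for all $h\in U$ and $c\in C$. Since $U$ is stable under subtracting non-negative functions, $\pi$ is positive. Normalize it and let $h$ run through the constants below $v$.
\end{proof}

\begin{definitionthm}[Stone representation {\cite[Sections~IV.6 and~IV.9]{ds}}]\label{dt:stone}
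There are a compact Hausdorff space $\Omega$, the \textbf{Stone space} of $\Ac$, and an order-preserving isometric algebra isomorphism $f\mapsto\widehat f$ from the bounded $\Ac$-measurable functions onto $C(\Omega)$. Every positive linear functional on these functions has the form $f\mapsto\int\widehat f\,\dr m$ for a unique Radon measure $m$ on $\Omega$.
\end{definitionthm}

The last tool is the classical fact that comparing the Bayes risks of all tests between two laws detects whether their likelihood ratio is retained; compare \cite{pfanzagl}.

\begin{lemma}\label{lem:ratio}
Let $r$ be a $[0,1]$-valued random variable and $\Gc$ a sub-$\sigma$-algebra. If
\[
\Eb\big[(r-c)_+\big]\le\Eb\big[(\Eb[r\mid\Gc]-c)_+\big]\qquad\text{for all }c\in[0,1],
\]
then $r=\Eb[r\mid\Gc]$ almost surely.
\end{lemma}

\begin{proof}
Integration over $c$ gives $\Eb[r^2]\le\Eb\big[\Eb[r\mid\Gc]^2\big]$, that is, $\Eb\big[(r-\Eb[r\mid\Gc])^2\big]\le0$.
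\end{proof}

\section{Motivating questions and examples}

We describe two questions, one about conditional independence and one about sufficient statistics, and then explain why the classical arguments do not settle them.

\subsection{Conditional independence and irrelevance}

Following Dawid \cite{dawid}, Chen \cite[Section~3.5]{chen} reads conditional independence as a notion of irrelevance. Yet Definition~\ref{def:tci} does not mention any use of the variables. It asserts that a certain measurable object exists. This object supplies the common conditional versions of causal calculus, and it distinguishes the definition from the one based on randomized inputs \cite{fm}; see \cite[Section~3.4]{chen}. One may wonder whether it asks for more than irrelevance does.

\begin{motivation}\label{mot:irr}
If $X\indF Y\mid Z$, then someone who knows $Z$ can simulate $X$ from $\Qr(X\miid Z)$, and so gains nothing from observing $X$ in a decision about $Y$ and $T$. Conversely, suppose that observing $X$ never helps. Must the kernel $\Qr(X\miid Z)$ exist?
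\end{motivation}

\subsection{Sufficiency and power functions}

\begin{motivation}\label{mot:test}
A sufficient statistic is test sufficient. Is every test sufficient statistic sufficient?
\end{motivation}

This question is usually attributed to Blackwell. Pfanzagl \cite{pfanzagl} answered it for dominated models, and Morimoto \cite{morimoto} and Brown \cite{brown} treated discrete models. Causal models with continuous variables are typically of neither kind, since hard interventions that set a variable to different values have mutually singular laws.

Pfanzagl's theorem applies to each pair of inputs, so test sufficiency implies sufficiency for every pair. Under domination this is enough \cite{hs}. In general it is not, as a standard example shows.

\begin{example}[Pairs of inputs do not suffice]\label{ex:segments}
Let $\Tc=\{0,1\}\times[0,1]$. At input $(e,s)$ put $X=e$, and let $Z$ be uniform on $[0,1]\times\{s\}$ if $e=0$ and on $\{s\}\times[0,1]$ if $e=1$. Two different inputs give mutually singular laws of $Z$, so within each pair $Z$ determines $X$. Under the uniform prior on $\Tc$, however, $Z$ is independent of $X$. Every attempt to guess $e$ from $Z$ then errs with probability $1/2$, while $X$ reveals $e$.\footnote{Thus pairwise sufficiency is also strictly weaker than conditional independence under all priors. The identification of the two in \cite[Section~3.4]{chen} needs a further hypothesis, such as domination.}
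\end{example}

Passing from pairs to all priors does not close the gap either \cite{br}. Each prior yields a conditional version, but these uncountably many versions need not combine into a measurable one. A positive answer to either question therefore has to construct the common version in another way.

\section{Transitional conditional independence is irrelevance}

We state the two main theorems and their consequences for causal models, and then prove them. Afterwards we show that the countability hypotheses are needed and compare the results with earlier ones.

\subsection{The characterization}

\begin{definition}[Two-action problems and irrelevance]\label{def:irr}
Let $X,Y,Z$ be as in Definition~\ref{def:tci}. A \textbf{two-action problem} is a pair $L=(L_0,L_1)$ of bounded measurable functions on $\Yc\times\Tc$. A \textbf{rule} is a measurable map $\varphi:\Xc\times\Zc\to[0,1]$, and a \textbf{$Z$-rule} is a rule that does not depend on $x$. The \textbf{risk function} of $\varphi$ is
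\[
R_L(\varphi)(t)\coloneqq\int\Big(L_0(y,t)\big(1-\varphi(x,z)\big)+L_1(y,t)\varphi(x,z)\Big)\,\Kr(\dr x,\dr y,\dr z\miid t).
\]
The \textbf{minimax risk} of a class of rules is $\inf_\varphi\sup_tR_L(\varphi)(t)$, and its \textbf{Bayes risk} under $\pi$ is $\inf_\varphi\pi(R_L(\varphi))$. We call $X$ \textbf{irrelevant for $Y$ given $Z$} if, in every two-action problem, the $Z$-rules have the same minimax risk as the class of all rules. When $Y$ is constant we say that $X$ is \textbf{irrelevant for the input given $Z$}.
\end{definition}

\begin{theorem}[Irrelevance]\label{thm:main}
Let $X,Y,Z$ take values in standard Borel spaces, and let the input space and the kernel be arbitrary. The following are equivalent.
\begin{enumerate}
\item $X\indF Y\mid Z$.
\item For every rule there is a $Z$-rule with the same risk function in all two-action problems.
\item In every two-action problem and under every finitely additive prior, the $Z$-rules have the same Bayes risk as the class of all rules.
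\item $X$ is irrelevant for $Y$ given $Z$.
\end{enumerate}
\end{theorem}

Condition~(4) only equates two numbers for each problem. It does not assume that optimal rules exist, or that good rules for different problems are related.

The theorem rests on a statement about arbitrary $\sigma$-algebras. In the setting of Notation~\ref{not:test}, a \emph{problem about the input} is a pair $L_0,L_1\in\mathsf B(\Tc)$, and a test $\varphi$ has risk function $R_L(\varphi)=L_0+(L_1-L_0)\beta_\varphi$.

\begin{theorem}[Test sufficiency]\label{thm:test}
For any Markov kernel into $(\Wc,\Ac)$ and any $\sigma$-algebra $\Bc\subseteq\Ac$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Bc$ is test sufficient.
\item The power function of every test in $\Test(\Ac)$ is a uniform limit of power functions of tests in $\Test(\Bc)$.
\item $\Test(\Bc)$ and $\Test(\Ac)$ have the same Bayes risk in every problem about the input and under every finitely additive prior.
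\item $\Test(\Bc)$ and $\Test(\Ac)$ have the same minimax risk in every problem about the input.
\item For all $f_1,f_2,\ldots\in\Test(\Ac)$ and $b_1,b_2,\ldots\in\Test(\Bc)$, there are a countably generated $\sigma$-algebra $\Cc$ with $\sigma(b_1,b_2,\ldots)\subseteq\Cc\subseteq\Bc$ and tests $g_j\in\Test(\Cc)$ such that
\[
g_j=\Eb_t[f_j\mid\Cc]\qquad\Kr_t\text{-a.s., for all $j$ and all $t$.}
\]
\end{enumerate}
If $\Bc$ is countably generated, these conditions hold if and only if $\Bc$ is sufficient. If $\Ac$ is countably generated, they hold if and only if $\Bc$ contains a sufficient $\sigma$-algebra.
\end{theorem}

A statistic with values in a standard Borel space generates a countably generated $\sigma$-algebra. For such statistics, Motivation~\ref{mot:test} therefore has a positive answer in every statistical model.

\begin{remark}[Approximate reconstruction]\label{rem:deficiency}
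Let $S$ be such a statistic. Suppose that Markov kernels $\mathrm M_n(W\miid S)$ reconstruct the law of the data uniformly well, in the sense that
\[
\sup_t\big\|\mathrm M_n\circ\Kr(S\miid t)-\Kr_t\big\|_{\mathsf{TV}}\longrightarrow0 .
\]
Then (b) holds, so $S$ is sufficient. The kernels need not converge, and the reconstructed data need not reproduce the observed value of $S$.
\end{remark}

\subsection{Consequences for causal models}

In causal calculus, graphical separation is a sufficient condition for common conditional versions \cite[Section~3.2]{chen}. Theorem~\ref{thm:main} gives a condition that is both necessary and sufficient. All state spaces in this subsection are standard Borel.

\begin{proposition}[Common versions in causal calculus]\label{prop:calculus}
Let $\Mc$ be a causal Bayesian network with inputs $\Ic$, observed nodes $\Vc$ and possibly latent nodes. Let $A,B,C\subseteq\Vc$ and $D\subseteq\Ic\cup\Vc$ be pairwise disjoint. Form $\Mc'$ by a hard intervention on $D\cap\Vc$ and by giving each $b\in B$ a regime input, which either sets the value of $X_b$ or leaves its mechanism unchanged. Suppress the arguments $X_\Ic$ and $\Do(X_{D\cap\Vc})$.
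\begin{enumerate}
\item \textbf{Action/observation exchange.} A single kernel $\Qr(X_A\miid X_B,X_C,X_D)$ is a version of $\Prb_\Mc(X_A\mid X_{B\setminus E},X_C\miid\Do(X_E))$ for all $E\subseteq B$ if and only if, in $\Mc'$, $X_A$ is irrelevant for the input given $(X_B,X_C,X_D)$.
\item \textbf{Insertion/deletion of actions.} A single kernel $\Qr(X_A\miid X_C,X_D)$ is a version of $\Prb_\Mc(X_A\mid X_C\miid\Do(X_E))$ for all $E\subseteq B$ if and only if, in $\Mc'$, $X_A$ is irrelevant for the input given $(X_C,X_D)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Existence of mechanisms]\label{prop:mechanisms}
Consider a directed acyclic graph with inputs $\Ic$ and other nodes $\Vc$, and a topological order $\prec$ of $\Vc$. A Markov kernel $\Prb(X_\Vc\miid X_\Ic)$ is a product of mechanisms $\Prb_v(X_v\miid X_{\pa(v)})$ if and only if each $X_v$ is irrelevant for $X_{\prec v}$ given $X_{\pa(v)}$.
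\end{proposition}

\begin{proof}[Proof of Propositions~\ref{prop:calculus} and~\ref{prop:mechanisms}]
A value of the regime inputs is a set $E\subseteq B$ together with a value $x_E$. The two kinds of common version are thus exactly the kernels required by $X_A\indF T\mid X_B,X_C,X_D$ and by $X_A\indF T\mid X_C,X_D$ in $\Mc'$, and Theorem~\ref{thm:main} applies.

For the second proposition, Theorem~\ref{thm:main} turns the condition at $v$ into the existence of $\Prb_v$ with
\[
\Prb(X_v,X_{\prec v}\miid X_\Ic)=\Prb_v(X_v\miid X_{\pa(v)})\otimes\Prb(X_{\prec v}\miid X_\Ic).
\]
These identities give the product by induction along $\prec$, and they follow from it by marginalization.
\end{proof}

\subsection{Calibrated forecasts}

The direct approach to Theorem~\ref{thm:test} would be to approximate $\Eb_t[f\mid\Bc]$ in $L^1(\Kr_t)$, uniformly in $t$. The hypotheses give no evident control of this distance, because it involves infinitely many power functions at once. We ask instead for a randomized forecast of $f$ that is unbiased given its own announcement. This weaker property involves finitely many power functions, so a minimax argument achieves it for all inputs simultaneously.

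\begin{definition}[Forecasts and calibration error]
A \textbf{partition of unity} is a finite family in $\Test(\Bc)$ with sum $1$. A \textbf{forecast} $F$ is a partition of unity $(\varphi_s)_{s\in\Sc}$ together with numbers $q_s\in[0,1]$. At the point $w$ it draws the label $s$ with probability $\varphi_s(w)$ and announces $q_s$. Given $f\in\Test(\Ac)$ and another partition of unity $(u_h)_h$, the \textbf{calibration error} of $F$ is
\[
c_F(t)\coloneqq\sum_{h,s}\big|\Eb_t[u_h\varphi_s(f-q_s)]\big|.
\]
\end{definition}

\begin{lemma}[Uniform calibration]\label{lem:calibration}
Assume condition~(c) of Theorem~\ref{thm:test}. For every $f\in\Test(\Ac)$, every partition of unity $(u_h)_h$ and every $\varepsilon>0$, some forecast satisfies $\sup_tc_F(t)<\varepsilon$.
\end{lemma}

\begin{proof}
\textbf{Step~1: reduction to one prior.}
Let $F,F'$ be forecasts and $\theta\in[0,1]$. Take the disjoint union of their label sets, multiply their partitions of unity by $\theta$ and $1-\theta$, and keep the announcements. The resulting forecast has calibration error $\theta c_F+(1-\theta)c_{F'}$. Hence the functions $c_F$ form a convex subset of the unit ball of $\mathsf B(\Tc)$. By Definition/Theorem~\ref{dt:minimax}, it suffices to fix a finitely additive prior $\pi$ and find $F$ with $\pi(c_F)<\varepsilon$.

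\medskip\noindent\textbf{Step~2: posterior probabilities depend only on $\Bc$.}
For $H\in\Sigma_\Tc$, let $m_H$ be the Radon measure on the Stone space $\Omega$ such that
\[
\int\widehat a\,\dr m_H=\pi(\one_H\beta_a)\qquad\text{for all bounded $\Ac$-measurable }a.
\]
Then $m\coloneqq m_\Tc$ is a probability measure and $m_H+m_{\Tc\setminus H}=m$. So $m_H$ has a density $r_H:\Omega\to[0,1]$ with respect to $m$. The functions $\widehat{\one_B}$, $B\in\Bc$, are the indicators of an algebra of clopen sets. Let $\Gc$ be the $\sigma$-algebra that it generates. Then $\widehat b$ is $\Gc$-measurable for every bounded $\Bc$-measurable $b$.

Fix $c\in[0,1]$ and consider the problem $L_0=0$, $L_1=c-\one_H$. Every test $a$ satisfies
\[
-\pi(R_L(a))=\int\widehat a\,(r_H-c)\,\dr m.
\]
Since $m$ is Radon, continuous $[0,1]$-valued functions approximate the indicator of $\{r_H>c\}$ in $L^1(m)$. Together with~(c), this gives
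\[
\begin{aligned}
\int(r_H-c)_+\,\dr m
&=\sup_{a\in\Test(\Ac)}\int\widehat a\,(r_H-c)\,\dr m\\
&=\sup_{b\in\Test(\Bc)}\int\widehat b\,(r_H-c)\,\dr m
\;\le\;\int\big(\Eb_m[r_H\mid\Gc]-c\big)_+\,\dr m.
\end{aligned}
\]
By Lemma~\ref{lem:ratio}, we may take every $r_H$ to be $\Gc$-measurable.

\medskip\noindent\textbf{Step~3: the Bayes forecast is calibrated.}
Put $e\coloneqq\Eb_m[\widehat f\mid\Gc]$. Sets in $\Gc$ can be approximated in $m$-measure by sets in the generating algebra. There is therefore a simple test $g=\sum_sq_s\one_{B_s}$, where the $B_s\in\Bc$ partition $\Wc$ and $q_s\in[0,1]$, with $\int|e-\widehat g|\,\dr m<\varepsilon$. Let $F$ have partition of unity $(\one_{B_s})_s$ and announcements $(q_s)_s$.

Fix $h$ and $s$, and write
\[
v\coloneqq u_h\one_{B_s},\qquad a\coloneqq v(f-q_s)=v(f-g),\qquad H\coloneqq\{t:\beta_a(t)\ge0\}.
\]
Both $r_H$ and $\widehat v$ are $\Gc$-measurable, so
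\[
\pi(|\beta_a|)=\int(2r_H-1)\,\widehat v\,(\widehat f-\widehat g)\,\dr m
=\int(2r_H-1)\,\widehat v\,(e-\widehat g)\,\dr m
\le\int\widehat v\,|e-\widehat g|\,\dr m.
\]
The functions $v$ sum to $1$ as $h$ and $s$ vary. Summation gives $\pi(c_F)\le\int|e-\widehat g|\,\dr m<\varepsilon$.
\end{proof}

\subsection{From calibration to a common version}

One calibrated forecast can be far from the conditional expectation. We now issue a sequence of forecasts, each calibrated given all earlier ones, while gradually revealing the conditioning information. At every input the announcements then stay close to a martingale, and this forces them to converge almost surely.

\begin{proof}[Proof of Theorem~\ref{thm:test}]
The implications (e)$\Rightarrow$(a)$\Rightarrow$(b)$\Rightarrow$(c) are immediate. Definition/Theorem~\ref{dt:minimax}, applied to the two convex sets of risk functions, gives (c)$\Rightarrow$(d). Step~1 proves (d)$\Rightarrow$(b), Steps~2--5 prove (c)$\Rightarrow$(e), and Step~6 proves the last two assertions.

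\medskip\noindent\textbf{Step~1: minimax risks determine power functions.}
Suppose that (b) fails for $\varphi$. By the Hahn--Banach theorem, there are a linear functional $\lambda$ of norm one on $\mathsf B(\Tc)$ and a number $\gamma>0$ such that
\[
\lambda(\beta_\varphi-\beta_\psi)\ge\gamma\qquad\text{for all }\psi\in\Test(\Bc).
\]
Convex combinations of measurable $\{-1,1\}$-valued functions are dense in the unit ball. Hence one such function $\tau$ has $\lambda(\tau)>1-\gamma/2$. For $h\in\mathsf B(\Tc)$ with $\|h\|\le1$, we have $\lambda(\tau h_-)=\lambda(\tau)-\lambda(\tau(1-h_-))\ge-\gamma/2$, and consequently
\[
\lambda(\tau h)\le\|h_+\|+\gamma/2.
\]
Take $L_0=\tau\beta_\varphi$ and $L_1=L_0-\tau$, so that $R_L(\psi)=\tau(\beta_\varphi-\beta_\psi)$. The last display with $h=R_L(\psi)$ gives $\sup_tR_L(\psi)(t)\ge\gamma/2$ for every $\psi\in\Test(\Bc)$. Since $R_L(\varphi)=0$, condition~(d) fails.

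\medskip\noindent\textbf{Step~2: construction of the forecasts.}
Assume~(c), and let $(f_j)$ and $(b_i)$ be given. Choose a sequence $j(1),j(2),\ldots$ that takes every positive integer value infinitely often. We define forecasts $F_k=(\varphi^k_s,q^k_s)_{s\in\Sc_k}$ and auxiliary random variables by recursion. All auxiliary variables are conditionally independent given $W=w$.

At stage $k$, let $\Lambda_k\subseteq\Test(\Bc)$ be the finite set consisting of $b_1,\ldots,b_k$ and all $\varphi^i_s$ with $i<k$. For each $b\in\Lambda_k$ toss a new coin $C_{k,b}$ with success probability $b(w)$, and write $C_k=(C_{k,b})_{b\in\Lambda_k}$. The history
\[
U_k\coloneqq(C_1,S_1,\ldots,C_{k-1},S_{k-1},C_k)
\]
takes finitely many values $h$. The conditional probability $u^k_h(w)$ of $\{U_k=h\}$ is a product of functions $b$ and $1-b$ with $b\in\Lambda_k$. So $(u^k_h)_h$ is a partition of unity. Apply Lemma~\ref{lem:calibration} to it, with $f=f_{j(k)}$ and $\varepsilon=2^{-k}$, to obtain $F_k$. Finally, draw $S_k\in\Sc_k$ with probabilities $\varphi^k_s(w)$.

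Define
\[
\Cc\coloneqq\sigma\Big(\bigcup_k\Lambda_k\Big),\qquad
G_k\coloneqq\sum_{s\in\Sc_k}q^k_s\varphi^k_s,\qquad
g_j\coloneqq\limsup_{k\to\infty,\ j(k)=j}G_k.
\]
Then $\Cc$ is countably generated, $\sigma(b_1,b_2,\ldots)\subseteq\Cc\subseteq\Bc$, and $g_j\in\Test(\Cc)$. None of these objects depends on the input.

\medskip\noindent\textbf{Step~3: convergence at each input.}
Fix $t$ and $j$. Give $W$ the law $\Kr_t$, and extend $\Eb_t$ to the auxiliary variables. The finite $\sigma$-algebras $\Fc_k\coloneqq\sigma(U_k,S_k)$ increase, and we let $\Fc_\infty$ be the $\sigma$-algebra that they generate. By conditional independence,
\[
\Eb_t\big[\one_{\{U_k=h,\,S_k=s\}}\big(f_{j(k)}(W)-q^k_s\big)\big]=\Eb_t\big[u^k_h\varphi^k_s\,(f_{j(k)}-q^k_s)\big].
\]
Summing absolute values over the atoms of $\Fc_k$ yields
\[
\Eb_t\Big|\,\Eb_t\big[f_{j(k)}(W)\mid\Fc_k\big]-q^k_{S_k}\Big|=c_{F_k}(t)<2^{-k}.
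\]
These errors are summable, so the difference inside the absolute value tends to zero almost surely. L\'evy's martingale convergence theorem now gives
\begin{equation}\label{eq:limit}
q^k_{S_k}\longrightarrow\Eb_t[f_j(W)\mid\Fc_\infty]\qquad\text{a.s., as $k\to\infty$ with $j(k)=j$.}
\end{equation}

\medskip\noindent\textbf{Step~4: identification of the limit.}
Let $e\in\Test(\Cc)$ be a version of $\Eb_t[f_j\mid\Cc]$ for this particular $t$. Each $b\in\bigcup_k\Lambda_k$ is used for infinitely many coins. By the strong law of large numbers, conditionally on $W$, the averages of those coins converge to $b(W)$ almost surely. These functions $b$ generate $\Cc$, so $e(W)$ agrees almost surely with an $\Fc_\infty$-measurable variable.

On the other hand, for $D\in\Fc_\infty$ the conditional probability $p_D(w)$ of $D$ given $W=w$ is $\Cc$-measurable. This holds by construction for $D\in\Fc_k$, and in general by the monotone class theorem. Therefore
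\[
\Eb_t[\one_Df_j(W)]=\Eb_t[p_Df_j]=\Eb_t[p_De]=\Eb_t[\one_De(W)].
\]
The limit in \eqref{eq:limit} is thus $e(W)$.

\medskip\noindent\textbf{Step~5: removal of the auxiliary randomness.}
We have $\Eb_t[q^k_{S_k}\mid W]=G_k(W)$. Conditional dominated convergence in \eqref{eq:limit} shows that $G_k\to e$ holds $\Kr_t$-almost surely along $j(k)=j$. Hence $g_j=e$ holds $\Kr_t$-almost surely. As $t$ and $j$ were arbitrary, (e) follows.

\medskip\noindent\textbf{Step~6: countably generated $\sigma$-algebras.}
If $\Bc$ contains a sufficient $\sigma$-algebra, then (a) holds. Conversely, assume~(e). If $\Bc$ is countably generated, choose the $b_i$ to generate it and let $f_1$ be any test. Then $\Cc=\Bc$, so $\Bc$ is sufficient.

If $\Ac$ is countably generated, let the $f_j$ be the indicators of a countable algebra generating $\Ac$. The tests that have a common conditional expectation given $\Cc$ are closed under pointwise sequential limits that are monotone or uniform: take the upper limit of the common versions. They are also closed under convex combinations. By the monotone class theorem they include all indicators in $\Test(\Ac)$, and hence all of $\Test(\Ac)$. So $\Cc$ is sufficient.
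\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (1)$\Rightarrow$(2), replace $\varphi$ by $z\mapsto\int\varphi(x,z)\,\Qr(\dr x\miid z)$. The implication (2)$\Rightarrow$(3) is immediate, and (3)$\Rightarrow$(4) follows from Definition/Theorem~\ref{dt:minimax}. Assume~(4).

\medskip\noindent\textbf{Step~1: conditional independence at a fixed input.}
Fix $t_0$, and let $H$ be the set of inputs at which $(X,Y,Z)$ has the same law as at $t_0$. This set is measurable, because equality of laws can be checked on a countable algebra. For measurable $D\subseteq\Yc$ and $c\in[0,1]$, put
\[
L_0(y,t)=\one_H(t),\qquad L_1(y,t)=\one_H(t)\big(1+c-\one_D(y)\big).
\]
Every risk function is non-negative, constant on $H$ and zero elsewhere. So its supremum is its value at $t_0$. With $r\coloneqq\Eb_{t_0}[\one_D(Y)\mid X,Z]$, the two minimax risks are
\[
1-\Eb_{t_0}\big[(r-c)_+\big]\qquad\text{and}\qquad1-\Eb_{t_0}\big[(\Eb_{t_0}[r\mid Z]-c)_+\big].
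\]
They agree for all $c$, and Lemma~\ref{lem:ratio} gives $r=\Eb_{t_0}[r\mid Z]$. Thus $X$ and $Y$ are conditionally independent given $Z$, in the ordinary sense, at $t_0$.

\medskip\noindent\textbf{Step~2: the common kernel.}
Problems whose losses do not depend on $y$ give condition~(d) of Theorem~\ref{thm:test} for the kernel $\Kr(X,Z\miid T)$ and the countably generated $\sigma$-algebra $\sigma(Z)$ on $\Xc\times\Zc$. Hence $\sigma(Z)$ is sufficient. Let $(D_j)$ be a countable algebra generating the $\sigma$-algebra of $\Xc$, and let $g_j:\Zc\to[0,1]$ be a common version of the conditional probability of $\{X\in D_j\}$ given $Z$.

The map $\iota(p)=(p(D_j))_j$ is a Borel injection of the standard Borel space $\Pc(\Xc)$ of probability measures into $[0,1]^\Nb$. Its image and its inverse are therefore Borel \cite[Corollary~15.2]{kechris}. Put $\Qr(\cdot\miid z)\coloneqq\iota^{-1}\big((g_j(z))_j\big)$ where this is defined, and use a fixed law elsewhere. For each $t$, a regular conditional law of $X$ given $Z=z$ is mapped by $\iota$ to $(g_j(z))_j$ for almost every $z$. So $\Qr$ is a conditional law of $X$ given $Z$ at every input. By Step~1 it is also a conditional law of $X$ given $(Y,Z)$ at every input, which is~(1).
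\end{proof}

\subsection{On the countability hypotheses}

In the last assertion of Theorem~\ref{thm:test}, ``contains'' cannot be replaced by ``is''. Burkholder \cite{burkholder} showed that a sub-$\sigma$-algebra of the Borel sets can contain a sufficient $\sigma$-algebra without being sufficient. If neither $\Ac$ nor $\Bc$ is countably generated, even the weaker conclusion can fail.

\begin{example}[No sufficient sub-$\sigma$-algebra]
Let $J$ be uncountable and $\Wc=J\times\{0,1,2\}$. Let $\Bc$ consist of the countable sets and their complements, and let $\Ac$ be generated by $\Bc$ and $J\times\{0\}$. Consider the laws
\[
\Kr_{i,e}=\tfrac12\big(\delta_{(i,0)}+\delta_{(i,e)}\big),\qquad i\in J,\quad e\in\{1,2\}.
\]
Outside countably many blocks $\{i\}\times\{0,1,2\}$, a test in $\Test(\Ac)$ equals a constant $c_0$ at $(i,0)$ and a constant $c_1$ at $(i,1)$ and $(i,2)$. Replacing both constants by their average gives a test in $\Test(\Bc)$ with the same power function. So $\Bc$ is test sufficient.

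Suppose that $\Cc\subseteq\Bc$ is sufficient. The common version $g$ for the event $J\times\{0\}$ is constant on some block, say the one indexed by $i$. Let $h$ be the common version for the event $\{(i,1)\}$. Its expectation is $0$ under $\Kr_{i,2}$ and $1/2$ under $\Kr_{i,1}$, so $h(i,0)=0$ and $h(i,1)=1$. Thus $\Cc$ separates the two atoms of $\Kr_{i,1}$. This forces $g(i,0)=1$ and $g(i,1)=0$, a contradiction.
\end{example}

\subsection{Relation to earlier characterizations}

For dominated models, sufficiency was characterized through risk functions by Bahadur \cite{bahadur} and through power functions by Pfanzagl \cite{pfanzagl}. Takeuchi and Akahira \cite{ta} gave such characterizations for adequacy, which corresponds to a non-constant $Y$. Beyond domination, test sufficiency was studied for discrete models \cite{morimoto,brown} and for weakly dominated models \cite{kf}. We are not aware of an earlier proof that it implies sufficiency in general standard Borel models.

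The closest result without such a restriction on the model is due to Roy and Ramamoorthi \cite{rr}. In the countably generated setting, they derive sufficiency from the existence of a Markov kernel that reconstructs the law of the data exactly from the statistic. That hypothesis already contains one measurable object that handles all tests at once. Theorem~\ref{thm:test} starts from unrelated tests, or from minimax values alone.

Finitely additive mixtures appear in Weis's criterion \cite{weis} for the data to determine the parameter, which corresponds to the case $X=T$. They also appear in the criterion of Larsson, Ramdas and Ruf \cite{lrr} for the existence of a non-trivial test. The equivalence of (b), (c) and~(d) is a duality argument of the same kind. The new implication is (c)$\Rightarrow$(e), which produces non-degenerate conditional expectations. The idea of obtaining calibrated forecasts from the minimax theorem is Hart's; see \cite{fv,hart}. Calibration on a prescribed family of subgroups is known as multicalibration \cite{multical}.

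\section{More on randomized inputs}

Theorem~\ref{thm:main} shows that putting priors on the input does capture transitional conditional independence, provided the priors may be finitely additive. Blackwell and Ramamoorthi \cite{br} showed that ordinary conditional independence under all countably additive priors is too weak. We show that no other Borel condition on those priors can repair this.

\subsection{The complexity of transitional conditional independence}

A subset of a Polish space is $\Sig$ if it is the projection of a coanalytic set. It is \emph{$\Sig$-hard} if every $\Sig$ set is its preimage under a Borel map, and \emph{$\Sig$-complete} if it is both $\Sig$ and $\Sig$-hard. A $\Sig$-hard set is neither analytic nor coanalytic \cite[Section~37]{kechris}. In this section $\Nb=\{0,1,\ldots\}$.

\begin{theorem}[Complexity]\label{thm:complexity}
There are standard Borel spaces $\Tc,\Zc$ and Markov kernels $\Kr^a(X,Z\miid T)$, $a\in\NN$, with $X$ binary and jointly measurable in $(a,t)$, such that:
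\begin{enumerate}
\item For every $a$ and every countably additive prior on $\Tc$, the variable $X$ is almost surely a measurable function of $Z$. In particular, $X\ind T\mid Z$ holds in the ordinary sense.
\item The set of $a$ for which $X\indF T\mid Z$ holds under $\Kr^a$ is $\Sig$-complete.
\end{enumerate}
\end{theorem}

\begin{remark}[No criterion by countably additive priors]
Consider any criterion of the form ``$\Psi(a,\rho)$ holds for all $\rho$'', where $\rho$ ranges over a standard Borel space and $\Psi$ is Borel or coanalytic. For instance, $\rho$ could be a pair of inputs, a prior, or a sequence of priors. Such a criterion defines a coanalytic set of indices $a$, so it is not equivalent to transitional conditional independence. The same conclusion applies to the sufficiency of $Z$ for $(X,Z)$, and to the existence of mechanisms on the chain $T\to Z\to X$.
\end{remark}

\subsection{Two inseparable families of laws}

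On $\Xi\coloneqq\{0,1\}^{\Nb\times\Nb}$, and for $\alpha\in\NN$, define
\[
\begin{aligned}
\Hc^0&\coloneqq\{\mu\in\Pc(\Xi):\mu(\xi_{n,m}=1)\le2^{-n}\text{ for all }n,m\},\\
\Hc^1_\alpha&\coloneqq\{\mu\in\Pc(\Xi):\mu(\xi_{n,m}=0)\le2^{-n}\text{ for all $n$ and all }m\ge\alpha(n)\}.
\end{aligned}
\]
Note that $\Hc^0\cap\Hc^1_\alpha=\emptyset$. Call a Borel set $E\subseteq\Xi$ a \emph{separator for} $B\subseteq\NN$ if it has measure $0$ under every law in $\Hc^0$ and measure $1$ under every law in $\bigcup_{\alpha\in B}\Hc^1_\alpha$. The next lemma is a variant of the non-separation results in \cite{splif,br,mpw}.

\begin{lemma}\label{lem:separator}
\begin{enumerate}
\item Let $\eta\in\NN$, and suppose that every $\alpha\in B$ satisfies $\alpha(n)\le\eta(n)$ for infinitely many $n$. Then $E_\eta\coloneqq\{\xi:\xi_{n,\eta(n)}=1\text{ for infinitely many }n\}$ is a separator for $B$.
\item There is no separator for $\NN$.
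\end{enumerate}
\end{lemma}

\begin{proof}
Part~(1) is the Borel--Cantelli lemma, applied to all $n$ for laws in $\Hc^0$ and to the $n$ with $\alpha(n)\le\eta(n)$ for laws in $\Hc^1_\alpha$.

For~(2), associate with each infinite set $r=\{r_0<r_1<\cdots\}\subseteq\Nb$ the array $\Gamma(r)\in\Xi$ given by
\[
\Gamma(r)_{n,m}=1\quad\Longleftrightarrow\quad r_{2i}\le m<r_{2i+1}\text{ for some }i\ge n.
\]
The map $\Gamma$ is continuous. Let $E\subseteq\Xi$ be Borel. By the Galvin--Prikry theorem \cite[Theorem~19.11]{kechris}, there is an infinite $M\subseteq\Nb$ such that $\one_E(\Gamma(r))$ has the same value for all infinite $r\subseteq M$.

Cut $M\setminus\{\min M\}$ into consecutive blocks $J_0<J_1<\cdots$ with $|J_i|=2^{i+1}$, and cut $J_i$ into $2^i$ consecutive pairs. Independently for each $i$, choose one pair $\ell_i<\ell_i'$ of $J_i$ uniformly at random. The half-open intervals spanned by all the pairs are disjoint, so
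\begin{equation}\label{eq:intervals}
\Pr\Big(m\in\bigcup_{i\ge n}[\ell_i,\ell_i')\Big)\le2^{-n}\qquad\text{for all }n,m.
\end{equation}
Put $r\coloneqq\{\ell_0,\ell_0',\ell_1,\ell_1',\ldots\}$ and $r'\coloneqq r\cup\{\min M\}$. The event in \eqref{eq:intervals} is $\{\Gamma(r)_{n,m}=1\}$, so the law of $\Gamma(r)$ lies in $\Hc^0$. Adding $\min M$ shifts every index by one. For $m\ge\alpha(n)\coloneqq\min J_n$, the same event is therefore $\{\Gamma(r')_{n,m}=0\}$, so the law of $\Gamma(r')$ lies in $\Hc^1_\alpha$. By the choice of $M$, these two laws give $E$ the same measure.
\end{proof}

\subsection{Proof of the complexity theorem}

We use the standard coding of the Borel subsets of a Polish space by a coanalytic set of codes $c\in\NN$ \cite[Fact~2.1]{tv}. On the codes, membership in the coded set agrees with one fixed analytic relation and with one fixed coanalytic relation. The sections of a Borel set have codes that are a Borel function of the parameter. We also use that, for an analytic set $A$ in a product of Polish spaces, $\{(c,\mu):\mu(A_c)=0\}$ is coanalytic \cite[Theorem~29.26]{kechris}.

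The following theorem of Todor\v{c}evi\'c and Vidny\'anszky is stated here for the class of Borel sets. The way we verify its second hypothesis, through non-dominating sets, follows their application to Borel colourings.

\begin{theorem}[{\cite[Theorem~1.6]{tv}}]\label{thm:tv}
Let $\Phi$ assign a set $\Phi(B)\subseteq\NN$ to each Borel set $B\subseteq\NN$. Assume:
\begin{enumerate}[label=(\roman*)]
\item For every Polish space $P$ and Borel set $B\subseteq P\times\NN$, the set $\{(p,c):c\in\Phi(B_p)\}$ is coanalytic.
\item For every analytic $A\subseteq\NN$, there are a Borel set $B$ and an analytic set $D$ in $\NN\times\NN$ such that, for all $s$, we have $D_s\subseteq\Phi(B_s)$ and
\[
s\in A\quad\Longleftrightarrow\quad D_s\ne\emptyset\quad\Longleftrightarrow\quad\Phi(B_s)\ne\emptyset.
\]
\end{enumerate}
Then there is a Borel set $B^*\subseteq(\NN)^3$ for which the following set is $\Sig$-hard:
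\[
\{a:\text{some Borel map }c:\NN\to\NN\text{ has }c(s)\in\Phi(B^*_{a,s})\text{ for all }s\}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Let $\Phi(B)$ be the set of codes of separators for $B$.

\medskip\noindent\textbf{Step~1: the hypotheses of Theorem~\ref{thm:tv}.}
The statement $c\in\Phi(B_p)$ says that $c$ is a code, that the coded set is null for all $\mu\in\Hc^0$, and that its complement is null for all $\alpha\in B_p$ and $\mu\in\Hc^1_\alpha$. By the facts recalled above, this is coanalytic in $(p,c)$. So (i) holds.

For~(ii), write $A=\{s:F_s\ne\emptyset\}$ with $F\subseteq\NN\times\NN$ closed, and put
\[
B_s\coloneqq\{\alpha:\text{every }\eta\in F_s\text{ satisfies }\alpha(n)\le\eta(n)\text{ for infinitely many }n\}.
\]
The complement of $B$ is the union, over $k,l\in\Nb$, of the sets
\[
\{(s,\alpha):\text{some }\eta\in F_s\text{ has }\eta(n)<l\text{ for }n<k\text{ and }\eta(n)<\alpha(n)\text{ for }n\ge k\}.
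\]
Each of these is closed: along a convergent sequence of its points, the witnesses $\eta$ are bounded in every coordinate and so have a convergent subsequence. Hence $B$ is Borel.

Let $\kappa(\eta)$ be a code of $E_\eta$ depending on $\eta$ in a Borel way, and let $D\coloneqq\{(s,\kappa(\eta)):\eta\in F_s\}$. This set is analytic. If $s\in A$, then $\emptyset\ne D_s\subseteq\Phi(B_s)$ by Lemma~\ref{lem:separator}(1). If $s\notin A$, then $D_s=\emptyset$ and $B_s=\NN$, so $\Phi(B_s)=\emptyset$ by Lemma~\ref{lem:separator}(2). Thus (ii) holds, and we obtain a set $B^*$.

\medskip\noindent\textbf{Step~2: the kernels.}
Put $\Tc\coloneqq\NN\times\NN\times\Pc(\Xi)$ and $\Zc\coloneqq\NN\times\Xi$. Writing $\mathbf 0$ for the zero array, define
\[
\Kr^a(X,Z\miid s,\alpha,\mu)\coloneqq
\begin{cases}
\delta_1\otimes\delta_s\otimes\mu,&\text{if }\alpha\in B^*_{a,s}\text{ and }\mu\in\Hc^1_\alpha,\\
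\delta_0\otimes\delta_s\otimes\mu,&\text{if }\mu\in\Hc^0,\\
\delta_0\otimes\delta_s\otimes\delta_{\mathbf 0},&\text{otherwise.}
\end{cases}
\]
This is jointly measurable, and $\delta_{\mathbf 0}\in\Hc^0$.

Given a countably additive prior, choose $\eta(n)$ so large that $\{\alpha(n)>\eta(n)\}$ has prior probability at most $2^{-n}$. Then almost every input satisfies $\alpha(n)\le\eta(n)$ for all large $n$. By Lemma~\ref{lem:separator}(1), $X=\one_{\NN\times E_\eta}(Z)$ almost surely. This proves~(1).

\medskip\noindent\textbf{Step~3: the set of indices.}
At each input $X$ is constant. Hence $X\indF T\mid Z$ holds under $\Kr^a$ if and only if one Borel set $E\subseteq\Zc$ satisfies $X=\one_E(Z)$ almost surely at every input. Indeed, given $\Qr$, take $E=\{z:\Qr(\{1\}\miid z)=1\}$. The condition on $E$ says that $E_s$ is a separator for $B^*_{a,s}$ for every $s$.

Such a set $E$ yields a Borel map $c$ with $c(s)\in\Phi(B^*_{a,s})$, by coding its sections. Conversely, the sets coded by such a map are the sections of a set that is both analytic and coanalytic, hence Borel. The set in~(2) is therefore the $\Sig$-hard set of Theorem~\ref{thm:tv}. Finally, the condition on $E$ is coanalytic in $a$ and a code of $E$, as in Step~1. So the set in~(2) is $\Sig$.
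\end{proof}

\section{Discussion}

Transitional conditional independence is useful because it returns a kernel that is valid at every input. Theorem~\ref{thm:main} shows that demanding this kernel is no more than demanding irrelevance. Whenever the kernel fails to exist, there is a problem with two actions and bounded losses in which ignoring $X$ strictly raises the minimax risk. This applies at once to sufficient and adequate statistics, to the common versions of causal calculus and to the mechanisms of a causal Bayesian network, including the undominated families created by interventions on continuous variables.

The results also locate the limitation of randomizing the inputs. Comparing Bayes risks under all finitely additive priors is an exact criterion. Comparing them under countably additive priors is not, and by Theorem~\ref{thm:complexity} no Borel condition imposed on all such priors is.

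Our proof compares two nested $\sigma$-algebras on one space, and it uses the joint law of a test and its forecast. It leaves open the corresponding question for two separate standard Borel experiments with a common input space. If they have the same power functions, must each be obtainable from the other through a Markov kernel?

\end{document}
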